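# The Exact Robustness of Tracing with Few Reference Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Dwork, Smith, Steinke, Ullman and Vadhan (FOCS 2015) showed that one reference sample suffices to trace a member of an $n$-person dataset from $\tilde O(n^2)$ distorted one-way marginals. They require the distortion to be below a constant and the prior on the population means to be smooth and spread out. We determine how far both requirements can be relaxed for binary product populations.

For the uniform prior, a fixed number $m\ge1$ of reference samples, and large $n$, the critical worst-case error is exactly
$$\cos\frac{\pi}{2\lceil m/2\rceil+2}.$$
Below it, $\tilde O(n^2)$ marginals suffice to trace every mechanism. Above it, some mechanism defeats every attacker in every dimension. With one reference sample, the critical average error is $(1+\sqrt2-\ln(1+\sqrt2))/4$.

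For attacks that are sound for every product population, as the original attack is, we also treat arbitrary priors with i.i.d. coordinates. We characterize the priors that allow one-sample tracing in polynomial dimension under a worst-case error bound. For any $m$ and any bounded coordinatewise loss, we show that a linear program gives the critical error.

## 1 Introduction

How inaccurate can a table of attribute frequencies be and still reveal who contributed to it? We answer this question for an attacker whose access to the population consists of a few reference samples.

Homer *et al.* [HSR+08] traced individuals from exact allele frequencies using a large reference pool. Attacks based on fingerprinting codes [BS98, Tar08, BUV14] withstand heavy distortion, but they use the true population means. Dwork, Smith, Steinke, Ullman and Vadhan [DSSUV15] combined the advantages of the two. Their attack uses a single reference sample and works against every mechanism with a small enough constant error, provided the prior satisfies a condition they call *strong*.

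This leaves open how close one sample comes to full knowledge of the population. For additive noise, a shortage of reference samples can be offset by observing more attributes, and one might expect the same for arbitrary mechanisms. Differential privacy cannot settle the matter, since its guarantees hold against informed and uninformed attackers alike.

We show that each reference pool has a limit of robustness that no number of attributes can overcome, and we locate that limit.

- For the uniform prior, we find the optimal accuracy constant for every fixed pool size.
- For one reference sample, we replace the strong-distribution condition by one that is necessary as well as sufficient for sound attacks.
- For every prior and pool size, we show that a simple family of scores is as robust as any sound attack.

### 1.1 Model and Assumptions

**The Data.** A *prior* $\rho$ is a distribution on $[-1,1]$. The coordinates of $p\in[-1,1]^d$ are independent draws from $\rho$, and $\mathcal P_p$ is the product distribution on $\{\pm1\}^d$ with mean $p$. The members $x_1,\dots,x_n$, a non-member $y$, and the references $z=(z_1,\dots,z_m)$ are independent draws from $\mathcal P_p$. Superscripts index coordinates. The coordinates of the average $\bar x=\frac1n\sum_ix_i$ lie in the grid $\mathcal S=\{-1,-1+2/n,\dots,1\}$.

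**The Mechanism.** A randomized mechanism receives $x_1,\dots,x_n$ and outputs $q\in[-1,1]^d$. It may depend on $\rho$, but it sees neither $p$ nor $z$. It is *$\alpha$-accurate* if $\|q-\bar x\|_\infty\le\alpha$ always [DSSUV15, Definition 4].

**The Attacker.** An attack $\mathcal A$ receives a target, $q$ and $z$, and answers IN or OUT. It may also depend on $\rho$.

- It is *$\delta$-sound* if $\mathbb P[\mathcal A(y,q,z)=\mathrm{IN}]\le\delta$ for every fixed $p$ and $q$. This is the guarantee proved in [DSSUV15, Propositions 2 and 18].
- It *traces* if $\mathcal A(x_i,q,z)=\mathrm{IN}$ for some $i$. This is meaningful when $\delta\ll1/n$.

We call $(x_i,q,z)$ the *member view* and $(y,q,z)$ the *non-member view*. A mechanism is *untraceable* if, for every $i$ and every attack,
$$\mathbb P[\mathcal A(x_i,q,z)=\mathrm{IN}]\le e^{n^{-1/4}}\,\mathbb P[\mathcal A(y,q,z)=\mathrm{IN}]+e^{-\sqrt n}.\tag{1}$$
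Here the probabilities include the draw of $p$. The attack need not be sound, and it may be tailored to the mechanism.

### 1.2 Our Results

**Theorem 1 (Main).** *Let $\rho$ be uniform, fix $m\ge1$, and set $\beta_m=\cos\frac{\pi}{2\lceil m/2\rceil+2}$. For each $\alpha\ne\beta_m$ there is $C=C(m,\alpha)$ such that the following hold for all $n\ge C$.*

*(a) If $\alpha<\beta_m$ and $d\ge Cn^2\ln(2/\delta)$, some $\delta$-sound attack with $m$ references traces every $\alpha$-accurate mechanism with probability at least $1-\delta$.*

*(b) If $\alpha>\beta_m$, then for every $d$ some $\alpha$-accurate mechanism is untraceable with $m$ references. For odd $m$, its member and non-member views have exactly the same distribution.*

The analysis in [DSSUV15] covers $\alpha<2/3$ for this prior. The best possible constant with one sample is therefore $1/\sqrt2$. A second sample does not change it, and a third raises it to $\sqrt3/2$. Tolerating error $1-\eta$ takes about $\pi/\sqrt{2\eta}$ samples.

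An attacker who knows $p$ can simulate any pool, and so tolerates every fixed $\alpha<1$. No pool of fixed size matches this.

**Which Priors Allow Tracing?** The strong-distribution condition bounds the total variation of
$$h(k)=\frac{(n+1)^2-k^2}{2(n+1)}\,\mathbb P[X_1+\dots+X_{n+1}=k],$$
where the $X_i\in\{\pm1\}$ are independent given their common mean $p\sim\rho$. The right condition concerns the variation of $h$ on a single interval. For $s<t$ in $\mathcal S$, let
$$\Gamma(s,t)=h(ns+1)+h(nt-1)-\sum_{s'\in\mathcal S,\ s<s'<t}|h(ns'-1)-h(ns'+1)|.$$
Let $\Gamma_\alpha$ be the maximum of $0$ and all $\Gamma(s,t)$ with $t-s>2\alpha$.

**Theorem 2 (One Sample, Any Prior).** *Let $m=1$, and let $\rho$, $n$ and $\alpha\ge0$ be arbitrary.*

*(a) If $\Gamma_\alpha>0$ and $d>72n^2\ln(2/\delta)/\Gamma_\alpha^2$, some $\delta$-sound attack traces every $\alpha$-accurate mechanism with probability at least $1-\delta$.*

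*(b) For every $d$, there is an $\alpha$-accurate mechanism against which every $\delta$-sound attack accepts each member with probability at most $\delta+d\,\Gamma_\alpha$.*

Take $\delta=1/(4n)$. Tracing with probability $1/2$ then requires $d\ge1/(4n\Gamma_\alpha)$. So sound one-sample tracing is possible in some dimension exactly when $\Gamma_\alpha>0$, and in polynomial dimension exactly when $\Gamma_\alpha\ge1/\mathrm{poly}(n)$.

**Average Error.** For the uniform prior, the $\ell_1$ analysis of [DSSUV15, Section 4.1] does not reach beyond error $d/6$. The exact constant is
$$\Lambda_1=\frac{1+\sqrt2-\ln(1+\sqrt2)}4=0.3832\ldots$$
For comparison, the output $q=0$ has error about $d/2$.

**Theorem 3.** *Let $\rho$ be uniform and $m=1$. For each $\alpha\neq\Lambda_1$ there is $C$ such that the following hold for all $n\ge C$.*

*(a) If $\alpha<\Lambda_1$ and $d\ge Cn^2\ln(2/\delta)$, there is a $\delta$-sound attack such that, for every mechanism, with probability at least $1-\delta$ the attack traces or $\|q-\bar x\|_1>\alpha d$.*

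*(b) If $\alpha>\Lambda_1$, then for every $d$ some untraceable mechanism has $\mathbb E\|q-\bar x\|_1\le\alpha d$.*

**The General Principle.** A *channel* is a randomized map from $\mathcal S$ to a finite subset of $[-1,1]$. Applying it independently to the coordinates of $\bar x$ gives a mechanism. When discussing one coordinate we omit superscripts. Let $\mathrm{Pol}_k$ denote the polynomials of degree at most $k$. A channel is *$m$-balanced* if
$$\mathbb E\big[(\bar x-p)\,\varphi(p)\,\mathbf 1\{q=v\}\big]=0\quad\text{for every output }v\text{ and every }\varphi\in\mathrm{Pol}_{m-1}.\tag{2}$$
These constraints are linear in the channel, and constant channels satisfy them.

**Theorem 4.** *Fix any $\rho$, $n$, $m\ge1$, and a bounded measurable loss $\ell:\mathcal S\times[-1,1]\to[0,\infty)$. Let $\Lambda$ be the infimum of $\mathbb E\,\ell(\bar x,q)$ over $m$-balanced channels.*

*(a) For $\lambda<\Lambda$ there is $C$, independent of $d$ and $\delta$, with the following property. If $d\ge C\ln(2/\delta)$, there is a $\delta$-sound attack such that, for every mechanism, with probability at least $1-\delta$ the attack traces or $\sum_j\ell(\bar x^j,q^j)>\lambda d$.*

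*(b) For $\lambda>\Lambda$ there is a channel of expected loss at most $\lambda$ against which, in every dimension, every $\delta$-sound attack accepts each member with probability at most $\delta$.*

**Scope.** The constants in Theorem 1 are not explicit, and that theorem does not treat $m$ growing with $n$. Our mechanisms mark the limits of attacks. They are not proposals for protecting data, since they promise nothing against a larger pool.

### 1.3 Description of the Attack and the Mechanism

Our attacks assign to each answer $v$ a polynomial $\varphi_v\in\mathrm{Pol}_{m-1}$ whose coefficients have absolute sum at most $B$. Replacing each monomial $p^l$ by $z_2z_3\cdots z_{l+1}$ gives an unbiased estimate $\hat\varphi_v$ of $\varphi_v(p)$, with $|\hat\varphi_v|\le B$.

> 1. Input: a target $y$, answers $q$, and references $z_1,\dots,z_m$.
> 2. Compute the score $\sum_{j}(y^j-z_1^j)\,\hat\varphi_{q^j}(z_2^j,\dots,z_m^j)$.
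> 3. Answer IN exactly when the score exceeds $\tau=B\sqrt{8d\ln(2/\delta)}$.
>
> **Figure 1:** The attack. The choice $\varphi_v\equiv v$ gives the score of [DSSUV15].

The mechanism behind Theorem 1 is a rounding scheme. Each rounding cell is a union of short intervals, placed so that the cell has the same low-order moments as the prior. The threshold $\beta_m$ is half the smallest diameter that such cells can approach.

### 1.4 Comparison with Previous Work

- Sankararaman *et al.* [SOJH09] quantify the tradeoff between pool size and dimension for exact marginals. The closest later work is by Haghifam, Smith and Ullman [HSU25]. For Gaussian data with known covariance and Gaussian noise of size $\alpha$, they show that attacks need $d\gtrsim n+\alpha^2n^2+n^2/m$. This places no restriction on $m\geq1$ once $d$ is large.

- For unknown covariance, [HSU25] prove that $\Omega(n+\alpha^2n^2)$ references are needed however large $d$ is. That bound is far larger than the pools we study, but it uses correlated attributes and noise shaped by the hidden covariance. Our obstruction arises with independent attributes and one publicly known mechanism, and it meets an attack at an exact threshold.

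- In fingerprinting, Huang and Moulin [HM12] study the game between the coalition and a tracer who knows $p$. Nuida *et al.* [NHWI07] use Gaussian quadrature to design the tracer's prior. We use quadrature to design the mechanism.

**Sources of the Techniques.** The score in Figure 1, the function $h$, and the integration by parts in Section 4.1 come from or extend [DSSUV15]. Duality between moment matching and polynomial tests is standard in statistical lower bounds, for example [CL11]. The sets in Section 4.2 are extremal solutions of Markov's moment problem [KN77]. Lemma 11 is a Jacobi analogue of a convexity theorem of Elbert and Siafarikas for Bessel zeros [ES99], and we prove it directly. Section 5.2 uses the shift argument behind the geometric mechanism [GRS09].

## 2 Tracing with $m$ Reference Samples

This section proves Theorem 4.

### 2.1 Soundness Analysis

**Proposition 5 (Soundness).** *The attack in Figure 1 is $\delta$-sound.*

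*Proof.* Fix $p$ and $q$. The terms of a non-member's score are independent, have mean zero, and lie in $[-2B,2B]$. By Hoeffding's inequality, their sum exceeds $\tau$ with probability at most $e^{-\tau^2/(8B^2d)}=\delta/2$. □

### 2.2 Completeness Analysis

For a polynomial $\varphi$, define
$$g_\varphi(s)=n\,\mathbb E[(\bar x-p)\varphi(p)\mid\bar x=s].$$

**Definition 6 (Certificate).** Let $\ell$ be a loss with values in $[0,\infty]$. A *certificate* for budget $\lambda$ with margin $\gamma>0$ consists of polynomials $\varphi_v$ as in Figure 1 and a function $u:\mathcal S\to[-2nB,2nB]$ such that $\mathbb E\,u(\bar x)\ge\lambda+\gamma$ and
$$g_{\varphi_v}(s)+\ell(s,v)\ge u(s)$$
for every $v$ and every $s$ of positive probability.

To express $\alpha$-accuracy, take $\lambda=0$, and let $\ell(s,v)$ be $0$ if $|s-v|\le\alpha$ and $\infty$ otherwise.

**Proposition 7 (Completeness).** *Given a certificate, suppose $d>72(nB/\gamma)^2\ln(2/\delta)$. For every mechanism, with probability at least $1-\delta$ the attack traces or $\sum_j\ell(\bar x^j,q^j)>\lambda d$.*

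*Proof.* The average score of the members is $Z=\sum_j(\bar x^j-z_1^j)\hat\varphi_{q^j}$. Condition on the dataset and on $q$. The mechanism sees only the dataset, so the $p^j$ remain independent, each with its posterior distribution given $\bar x^j$. The terms of $Z$ are therefore conditionally independent, with means $g_{\varphi_{q^j}}(\bar x^j)/n$.

Apply Hoeffding's inequality to these terms, and separately to the independent variables $u(\bar x^j)/n$. With probability at least $1-\delta$,
$$Z\ge\frac1n\sum_jg_{\varphi_{q^j}}(\bar x^j)-\tau\qquad\text{and}\qquad\frac1n\sum_ju(\bar x^j)\ge\frac{(\lambda+\gamma)d}n-\tau.$$
If the total loss is at most $\lambda d$, the certificate now gives $Z\ge\gamma d/n-2\tau>\tau$. So some member's score exceeds $\tau$. □

### 2.3 Balanced Channels Defeat Sound Attacks

Balance makes a member exchangeable with the references. This is not enough to invoke soundness, because a finite exchangeable sequence need not be a mixture of i.i.d. sequences [Dia77]. We show that in our setting it always is one. The member view is then exactly a non-member view for some other distribution of $(p,q)$.

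Fix a channel $K$ and an output $v$ of positive probability. Write $\mathbb E_v$ for expectation given $q=v$.

**Lemma 8.** *Given $q=v$, the variables $\bar x$ and $p$ have nonnegative covariance. This remains true after reweighting by any bounded $\psi(p)\ge0$ with $\mathbb E_v\psi>0$.*

*Proof.* Given $p\in(-1,1)$ and $q=v$, the probability that $\bar x=s$ is proportional to
$$K(v\mid s)\binom n{n(1+s)/2}\Big(\frac{1+p}{1-p}\Big)^{ns/2}.$$
This is an exponential family, so its mean is nondecreasing in $p$. At $p=\pm1$ the mean is $\pm1$. Reweighting by $\psi$ does not change these conditional laws, and a nondecreasing function of $p$ has nonnegative covariance with $p$. □

**Lemma 9.** *Let $K$ be $m$-balanced. Given $q=v$, the bits $x_1,z_1,\dots,z_m$ are a mixture of i.i.d. sequences. Moreover, $(x_1,q,z_1,\dots,z_{m-1})$ and $(y,q,z_1,\dots,z_{m-1})$ have the same distribution.*

*Proof.* Given $(\bar x,p,q)$, these bits are independent. The bit $x_1$ has mean $\bar x$ and the others have mean $p$. Define a linear functional on $\mathrm{Pol}_{m+1}$ by
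$$L(1)=1,\qquad L(p\varphi)=\mathbb E_v[\bar x\varphi(p)]\quad(\varphi\in\mathrm{Pol}_m).$$
By (2), $L(\varphi)=\mathbb E_v\varphi(p)$ on $\mathrm{Pol}_m$. Hence a product of any $l$ distinct bits among $x_1,z_1,\dots,z_m$ has conditional expectation $L(p^l)$. Such expectations determine the law of the bits. For $l\le m$ they equal $\mathbb E_vp^l$, which proves the second assertion.

We claim that $L(f)\ge0$ whenever $f\in\mathrm{Pol}_{m+1}$ is nonnegative on $[-1,1]$. After subtracting the minimum of $f$, we may assume $f(r)=0$ for some $r\in[-1,1]$. Note that $L((p-r)\varphi)=\mathbb E_v[(\bar x-r)\varphi(p)]$ for $\varphi\in\mathrm{Pol}_m$.

If $r=\pm1$, then $f=(1\mp p)\varphi$ with $\varphi\ge0$. So $L(f)=\mathbb E_v[(1\mp\bar x)\varphi(p)]\ge0$.

Otherwise $f=(p-r)^2\psi$ with $\psi\ge0$ in $\mathrm{Pol}_{m-1}$, and
$$L(f)=\mathbb E_v[(\bar x-r)(p-r)\psi(p)].$$
This vanishes if $\mathbb E_v\psi=0$. If not, reweight by $\psi$. By (2), $\bar x$ and $p$ then have a common mean $\mu$, and Lemma 8 gives
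$$L(f)/\mathbb E_v\psi=\mathrm{Cov}(\bar x,p)+(\mu-r)^2\ge0.$$

It follows that $(L(p),\dots,L(p^{m+1}))$ lies in the compact convex hull of $\{(p,\dots,p^{m+1}):|p|\le1\}$, since a separating hyperplane would give a nonnegative $f$ with $L(f)<0$. Thus $L$ is integration against a probability measure on $[-1,1]$. This is the required mixing measure. □

*Proof of Theorem 4.* For (b), take a balanced channel of expected loss at most $\lambda$. The coordinates of the member view are independent. By Lemma 9, the view can be generated by first drawing a pair $(\tilde p,q)$ and then drawing the target and references independently from $\mathcal P_{\tilde p}$. Soundness bounds the acceptance probability by $\delta$ for each such pair.

For (a), let $\gamma=(\Lambda-\lambda)/2$. Since $\ell$ is bounded, there is a finite set $G$ such that each $v$ has a representative $v'\in G$ with $\max_s|\ell(s,v)-\ell(s,v')|\le\gamma$. Minimizing expected loss over balanced channels into $G$ is a feasible finite linear program with value at least $\Lambda$. By strong duality, the constraints (2) have multipliers $\varphi_{v'}$ such that
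$$u_0(s)=\min_{v'\in G}\big(\ell(s,v')+g_{\varphi_{v'}}(s)\big)\quad\text{satisfies}\quad\mathbb E\,u_0(\bar x)\ge\Lambda.$$
For large enough $B$, the choices $\varphi_v=\varphi_{v'}$ and $u=u_0-\gamma$ form a certificate. Apply Propositions 5 and 7. □

## 3 Tracing with a Single Reference Sample

Let $D(s)=n\,\mathbb E[(\bar x-p)\mathbf 1\{\bar x=s\}]$. Replacing $p$ by a fresh sample and splitting on its value gives
$$D(s)=h(ns-1)-h(ns+1),$$
as in the proof of [DSSUV15, Lemma 6]. So $D$ is negative where $h$ rises and positive where $h$ falls. Also $h\ge0$ and $h(\pm(n+1))=0$.

### 3.1 The Attack

*Proof of Theorem 2(a).* Let $(s,t)$ attain $\Gamma_\alpha$. Set $\varphi_v\equiv1$ for $v\ge(s+t)/2$ and $\varphi_v\equiv-1$ otherwise. Since $t-s>2\alpha$, accuracy forces $\varphi_q=-1$ when $\bar x\le s$ and $\varphi_q=1$ when $\bar x\ge t$.

Let $u$ equal $-g_1$ up to $s$, $g_1$ from $t$ on, and $-|g_1|$ in between. Telescoping gives $\mathbb E\,u(\bar x)=\Gamma(s,t)$. This is a certificate with $B=1$ and margin $\Gamma_\alpha$. □

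### 3.2 The Mechanism

*Proof of Theorem 2(b).* Define the total rise and fall up to $s$ by
$$R(s)=\sum_{s'\le s}\max(-D(s'),0),\qquad F(s)=\sum_{s'\le s}\max(D(s'),0).$$
Then $R(s)-F(s)=h(ns+1)\ge0$ and $R(1)=F(1)$.

We match rises to falls in order. Write $s^-=s-2/n$, and let $M(s,t)$ be the length of $[R(s^-),R(s)]\cap[F(t^-),F(t)]$. At most $n$ pairs have $M(s,t)>0$, and $R\ge F$ forces $s<t$ for each of them. Substituting into the definition of $\Gamma$ shows that, for these pairs,
$$\Gamma(s,t)=2\big(R(s)-F(t^-)\big)\ge2M(s,t).\tag{3}$$
Call a pair *long* if $t-s>2\alpha$. By (3), the long pairs have total mass at most $n\Gamma_\alpha/2$.

On input $\bar x$ with $D(\bar x)\neq0$, the channel picks a pair $(s,t)$ containing $\bar x$ with probability $M(s,t)/|D(\bar x)|$. It outputs $(s+t)/2$ unless the pair is long. If the pair is long, or if $D(\bar x)=0$, it outputs $\bar x$. This channel is $\alpha$-accurate. The two ends of a pair that is not long cancel in (2), so
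$$\sum_v\big|\mathbb E[(\bar x-p)\mathbf 1\{q=v\}]\big|\le\frac2n\cdot\frac{n\Gamma_\alpha}2=\Gamma_\alpha.\tag{4}$$

Given $q=v$, write the means of $x_1$ and $z_1$ as $\mu+e/2$ and $\mu-e/2$, where $e=\mathbb E_v[\bar x-p]$. Lemma 8 gives $c:=\mathbb E_v[x_1z_1]\ge\mu^2-e^2/4$. Some distribution on $[-1,1]$ has mean $\mu$ and second moment $\max(c,\mu^2)$. The corresponding mixture of i.i.d. pairs is within total variation distance $\frac12(|e|+e^2/4)\le|e|$ of the law of $(x_1,z_1)$.

Average over $v$ using (4), and sum over coordinates. The member view is within distance $d\,\Gamma_\alpha$ of a view that any $\delta$-sound attack accepts with probability at most $\delta$. □

### 3.3 Interpreting the Condition

Let $\xi=\sum_s|D(s)|$ be the smallest parameter for which $\rho$ is $(\xi,n)$-strong. The condition used in [DSSUV15] is $\alpha\xi<\mathbb E[1-p^2]$. Our matching has total mass $\xi/2$, and
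$$\sum_{s,t}M(s,t)(t-s)=\sum_ssD(s)=\mathbb E[1-p^2].$$
So their condition says that the *average* matched distance exceeds $2\alpha$. By (3) and the proof above, sound tracing is possible in some dimension exactly when the *largest* matched distance does.

## 4 The Threshold for the Uniform Prior

From now on $\rho$ is uniform. Then $\bar x$ is uniform on $\mathcal S$, and the posterior density of $p$ given $\bar x=s$ is
$$f_s(p)\propto(1+p)^{n(1+s)/2}(1-p)^{n(1-s)/2}.$$
The Beta moment formulas give two facts. First, $\mathbb E[(p-s)^2\mid\bar x=s]\le2/n$. Second, $\mathbb E[p^l\mid\bar x=s]$ is a polynomial in $s$ of degree $l$, with leading coefficient
$$c_l=\frac{n^l}{(n+2)(n+3)\cdots(n+l+1)}.\tag{5}$$

Call a channel *$m$-flat* if conditioning on its output leaves the first $m$ moments of $\bar x$ unchanged. An $m$-flat channel is $m$-balanced, because for $\varphi\in\mathrm{Pol}_{m-1}$ the function $g_\varphi$ lies in $\mathrm{Pol}_m$ and has mean zero.

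Throughout, let $k=\lceil m/2\rceil$, $N=k+1$ and $\beta=\beta_m=\cos\frac\pi{2N}$.

### 4.1 Correlation Analysis

*Proof of Theorem 1(a).* Let
$$r(p)=\prod_{j=2}^{2k}\Big(p-\cos\frac{j\pi}{2N}\Big).$$
This is an odd polynomial of degree $2k-1\le m$. Increasing $\alpha$ if necessary, assume that $\alpha$ lies between the largest root of $r$ and $\beta$.

Define $\sigma(\cos\omega)=\operatorname{sgn}\sin(2N\omega)$ for $\omega\in[0,\pi]$. Its sine series has no frequency below $2N$, while $r(\cos\omega)\sin\omega$ is a sine polynomial of degree $2k<2N$. Hence $\int_{-1}^1\sigma r=0$. The sign changes of $\sigma$ are the roots of $r$ together with $\pm\beta$, so
$$\int_{\beta<|p|\le1}|r|=\int_{|p|<\beta}|r|.\tag{6}$$

Since $r$ integrates to zero, $\varphi(p)=-(1-p^2)^{-1}\int_{-1}^pr$ lies in $\mathrm{Pol}_{m-1}$. The posterior satisfies $(1-p^2)f_s'=n(s-p)f_s$. Integration by parts gives, uniformly in $s$,
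$$g_\varphi(s)=\mathbb E[r(p)\mid\bar x=s]=r(s)+O(n^{-1/2}).$$

Take $\varphi_v=\operatorname{sgn}(v)\varphi$. If $|s|>\alpha$ and $|v-s|\le\alpha$, then $\operatorname{sgn}(v)r(s)=|r(s)|$. We can therefore take $u(s)=\pm|r(s)|-O(n^{-1/2})$, with the plus sign exactly when $|s|>\alpha$. By (6),
$$\lim_{n\to\infty}\mathbb E\,u(\bar x)=\int_{\alpha<|p|<\beta}|r|>0.$$
For large $n$ this is a certificate whose $B$ and margin depend only on $m$ and $\alpha$. Apply Propositions 5 and 7. □

### 4.2 Sets with the Moments of the Prior

Let $P_N^{(a,b)}$ be the Jacobi polynomial for the weight $(1-p)^a(1+p)^b$, with $a,b>-1$. Its zeros are simple and lie in $(-1,1)$. They decrease strictly in $a$ and increase strictly in $b$ [Sze75, Theorem 6.21.1]. Exchanging $a$ and $b$ reflects them about $0$.

For $0<\theta<1$, let $a_1<\dots<a_N$ be the zeros of $P_N^{(\theta-1,-\theta)}$, and let $b_1<\dots<b_k$ be those of $P_k^{(1-\theta,\theta)}$. Define
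$$E_\theta=[a_1,b_1]\cup\dots\cup[a_k,b_k]\cup[a_N,1].$$
Set $E_\theta=\emptyset$ for $\theta\le0$ and $E_\theta=[-1,1]$ for $\theta\ge1$.

**Lemma 10.** *For $0<\theta<1$ we have $a_1<b_1<\dots<b_k<a_N$. Each $a_i$ strictly decreases in $\theta$, and each $b_i$ strictly increases. For all $f\in\mathrm{Pol}_{2k}$,*
$$\int_{E_\theta}f=\theta\int_{-1}^1f.$$

*Proof.* Monotonicity is the cited theorem. Consider the probability density proportional to $(1-p)^{\theta-1}(1+p)^{-\theta}$. Under it, $(1-p)/2$ has $l$-th moment $\theta(\theta+1)\cdots(\theta+l-1)/l!$. The binomial series then gives, for large complex $w$,
$$\mathbb E\frac1{w-p}=(w-1)^{\theta-1}(w+1)^{-\theta}.$$

Gaussian quadrature for this density has nodes $a_i$ and positive weights $\omega_i$, and it is exact on $\mathrm{Pol}_{2N-1}$. Write $\sum_i\omega_i/(w-a_i)=W(w)/V(w)$ with $V=\prod_i(w-a_i)$. Then $W$ is monic of degree $k$, its zeros strictly interlace the $a_i$, and
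$$W(w)/V(w)=(w-1)^{\theta-1}(w+1)^{-\theta}\big(1+O(w^{-2N})\big).\tag{7}$$

By (7), $W(w)(w-1)^{1-\theta}(w+1)^\theta=V(w)+O(w^{-N})$. Multiply by any $f\in\mathrm{Pol}_{k-1}$. The integral around a large circle vanishes, and shrinking the contour onto $[-1,1]$ gives $\int Wf\,(1-p)^{1-\theta}(1+p)^\theta\,dp=0$. So the zeros of $W$ are the $b_i$.

Finally, take logarithms in (7) and compare coefficients of $w^{-l}$ for $1\le l\le2k+1$:
$$1+\sum_ib_i^l-\sum_ia_i^l=\theta\big(1-(-1)^l\big).$$
This is the claimed identity for $f=lp^{l-1}$. □

The differences of these nested sets will be our rounding cells. To bound their diameters, let $\zeta(\theta)=a_N$ be the largest zero, and set $\zeta(0)=1$. At $\theta=1/2$ the Jacobi polynomial is a multiple of the Chebyshev polynomial $T_N$, so $\zeta(1/2)=\beta$.

**Lemma 11.** *The function $\zeta$ is continuous and concave on $[0,1)$.*

The proof is in Appendix A. By reflection, $a_1=-\zeta(1-\theta)$. So for $0\le\theta<\theta'\le1$, the set $E_{\theta'}\setminus E_\theta$ lies in $[-\zeta(1-\theta'),\zeta(\theta)]$. By concavity, this interval has length at most
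$$2\,\zeta\Big(\frac12-\frac{\theta'-\theta}2\Big),\tag{8}$$
which tends to $2\beta$ as $\theta'-\theta\to0$.

### 4.3 The Rounding Mechanism

The moment identities must hold exactly at finite $n$, since an attacker with unlimited $d$ could exploit any discrepancy.

Divide $[-1,1]$ into $n+1$ equal intervals. Each contains one point of $\mathcal S$. Write $[p]$ for the grid point in the interval containing $p$. Given $\bar x$, draw $U$ uniformly from its interval. Then $U$ is uniform on $[-1,1]$, $\bar x=[U]$, and $|U-\bar x|\le2/n$.

**Lemma 12.** *Fix $0<\theta<1$. For large $n$, the endpoints $a_i,b_i$ can be moved by $o(1)$ to give a set $\tilde E_\theta$ such that*
$$\mathbb E[f(\bar x)\mathbf 1\{U\in\tilde E_\theta\}]=\theta\,\mathbb Ef(\bar x)\quad\text{for all }f\in\mathrm{Pol}_{2k}.$$

*Proof.* Let $E(e)$ be the set with endpoint vector $e\in\mathbb R^{2k+1}$, and let $E(e^*)=E_\theta$. Near $e^*$, define the continuous map
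$$\Phi_n(e)=\Big(\int_{E(e)}[p]^l\,dp-\theta\int_{-1}^1[p]^l\,dp\Big)_{l=0}^{2k}.$$
It converges uniformly to the map $\Phi$ defined with $p$ in place of $[p]$. By Lemma 10, $\Phi(e^*)=0$. The Jacobian $H$ of $\Phi$ at $e^*$ is a Vandermonde matrix with distinct nodes, up to column signs, so it is invertible.

For any sufficiently small closed ball around $e^*$ and all large $n$, the map $e\mapsto e-H^{-1}\Phi_n(e)$ sends the ball into itself. Brouwer's theorem gives a zero of $\Phi_n$ in that ball. □

*Proof of Theorem 1(b) for odd $m$.* Choose an integer $J\ge3$ with $\zeta(1/2-1/J)<\alpha$. For $i=1,\dots,J$, the bound (8) provides $v_i\in[-1,1]$ within $\zeta(1/2-1/J)$ of every point of $E_{(i+1/2)/J}\setminus E_{(i-3/2)/J}$. The extra width is used in Section 5.2.

Apply Lemma 12 to the multiples of $1/(2J)$ in $(0,1)$, and keep $\tilde E_\theta=E_\theta$ outside $(0,1)$. The endpoints are strictly monotone, so these finitely many sets remain nested for large $n$. Also, for large $n$,
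$$U\in\tilde E_{(i+1/2)/J}\setminus\tilde E_{(i-3/2)/J}\quad\Longrightarrow\quad|\bar x-v_i|\le\alpha.\tag{9}$$

Let $K$ output $v_i$ when $U\in\tilde E_{i/J}\setminus\tilde E_{(i-1)/J}$. It is $\alpha$-accurate by (9) and $2k$-flat by Lemma 12. For odd $m$ we have $2k=m+1$, so the second assertion of Lemma 9 shows that the two views are identically distributed. □

For even $m$, the same channel defeats every sound attack, as in Theorem 4(b). Section 5.2 handles all other attacks.

## 5 Extensions

### 5.1 Mechanisms with $\ell_1$-Bounded Error

Let $\kappa=1/\sqrt2$ and define
$$T(p)=\begin{cases}p,&|p|\le\kappa,\\-\operatorname{sgn}(p)\sqrt{p^2-1/2},&|p|>\kappa.\end{cases}$$
The substitution $a^2=b^2-1/2$ maps $[\kappa,1]$ onto $[0,\kappa]$, with $a\,da=b\,db$. Hence $\mathbb E[p\mid T(p)]=0$. Moreover,
$$\mathbb E|p-T(p)|=\int_\kappa^1\big(b+\sqrt{b^2-1/2}\big)\,db=\Lambda_1.$$

Let $K_1$ be the channel that draws $p'$ from the posterior given $\bar x$ and outputs $T(p')$ rounded to a multiple of $1/n$. The pair $(\bar x,p')$ has the law of $(\bar x,p)$, so $\mathbb E[\bar x\mid p']=p'$. Thus $K_1$ is $1$-flat and has expected error at most $\Lambda_1+O(n^{-1/2})$.

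The next lemma supplies the matching attack.

**Lemma 13.** *There are a bounded function $c$ and a continuous function $u_0$ such that $\mathbb E\,u_0(p)=\Lambda_1$ and $s\,c(v)+|s-v|\ge u_0(s)$ for all $s,v\in[-1,1]$.*

*Proof.* Define
$$c(a)=\tfrac12(1-\operatorname{arsinh}1)+\operatorname{arsinh}(\sqrt2a)\qquad(0\le a\le\kappa),$$
$$c(b)=\min_{0\le a\le\kappa}\big(1+a/b-c(a)\big)\qquad(\kappa\le b\le1).$$
The minimum is attained at $a=\sqrt{b^2-1/2}$, and the two formulas agree at $\kappa$. On $[0,\kappa]$ we have $0\le c'\le\sqrt2$. On $[\kappa,1]$ we have $c'(b)=-a/b^2\in[-1,0]$. Put $c(v)=-c(-v)$ for $v<0$, and $u_0(s)=|s|c(|s|)$. By symmetry and one-sided continuity, it suffices to treat $s>0$ and $v\ne0$.

For $v>0$ we need $c(s)-c(v)\le|s-v|/s$. If $v\ge s$, this follows from $c'\ge-1$. If $\kappa\le v<s$, the left side is nonpositive. Otherwise $v<s':=\min(s,\kappa)$, and
$$c(s)-c(v)\le\sqrt2(s'-v)\le1-v/s'\le1-v/s.$$

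For $v<0$ it suffices to show $c(a)+c(b)\le1+a/b$ whenever $0<a\le b\le1$. For $a\le\kappa\le b$ this holds by definition. If $b<\kappa$, replace $b$ by $\kappa$, and if $a>\kappa$, replace $a$ by $\kappa$. Either replacement raises the left side and lowers the right side.

Equality holds at $v=T(s)$. Since $\mathbb E[p\,c(T(p))]=0$, we get $\mathbb E\,u_0(p)=\mathbb E|p-T(p)|=\Lambda_1$. □

*Proof of Theorem 3(a).* Take $\varphi_v\equiv c(v)/2$, so that $g_{\varphi_v}(s)=\frac n{n+2}\,s\,c(v)$. By Lemma 13, for large $n$ the function $u=u_0-O(1/n)$ completes a certificate for the loss $|s-v|$, with budget $\alpha$ and margin $(\Lambda_1-\alpha)/2$. □

### 5.2 Attackers Tailored to the Mechanism

An attacker who knows the channel and gives up soundness for other populations can still use the product of all $m+1$ bits in a coordinate. We hide this last statistic by randomizing its scale.

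For a channel $K$, let $\Delta_K(v)=\mathrm{Cov}(\bar x^{m+1},\mathbf 1\{q=v\})$, where $\bar x^{m+1}$ denotes a power.

**Lemma 14.** *Fix $m$ and $\eta\in(0,1]$, and let $n$ be large. Suppose $K$ and $K'$ are $m$-flat, have the same output distribution, and satisfy $\Delta_{K'}=(1-\eta)\Delta_K$. There is a random weight $w\in[0,O(n^{-1/4})]$ such that, for every $d$, the following mechanism is untraceable: draw $w$ once, and apply $(1-w)K+wK'$ to every coordinate.*

*Proof.* In one coordinate, either view is determined by the numbers $\mathbb E[\chi\mathbf 1\{q=v\}]$, where $\chi$ ranges over products of the target and reference bits. Consider any $m$-flat channel. If $\chi$ has $l\le m$ factors, then $\mathbb E[\chi\mid\bar x]\in\mathrm{Pol}_m$, so the number is $\mathbb E[p^l]\,\mathbb P[q=v]$ in both views.

For the product of all $m+1$ bits, (5) shows that the number is $\mathbb E[p^{m+1}]\,\mathbb P[q=v]$ plus
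$$c_m\Delta(v)\ \text{ for a member},\qquad c_{m+1}\Delta(v)\ \text{ for a non-member}.$$

Let $\nu=c_{m+1}/c_m=n/(n+m+2)$. For integers $0\le t\le\lceil n^{3/4}\rceil$, set $w_t=(1-\nu^t)/\eta=O(n^{-1/4})$. The mixture with weight $w_t$ has $\Delta=\nu^t\Delta_K$. So the member view at $w_t$ has exactly the law of the non-member view at $w_{t-1}$, in every dimension.

Draw $t$ with probability proportional to $\exp(tn^{-1/4})$. Consecutive probabilities have ratio $\exp(n^{-1/4})$, and $\mathbb P[t=0]\le e^{-\sqrt n}$. This gives (1). □

*Proof of Theorem 3(b).* Apply Lemma 14 with $K=K_1$ and $\eta=1$. Let $K'$ ignore its input and sample from the output distribution of $K_1$. The expected error per coordinate is at most $\Lambda_1+O(n^{-1/4})$. □

*Proof of Theorem 1(b) for even $m$.* Here $m=2k$. Let $K$ be the channel of Section 4.3. It outputs $v_i$ with probability $f_i(U)-f_{i-1}(U)$, where $f_i$ is the indicator of $\tilde E_{i/J}$. For $0<i<J$, let $\bar f_i$ be the average of the indicators of the two sets $\tilde E_{(i\pm1/2)/J}$. Write $\Delta[f]=\mathrm{Cov}(\bar x^{m+1},f(U))$.

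We claim that $\Delta[f_i]$ and $\Delta[f_i]-\Delta[\bar f_i]$ have positive limits as $n\to\infty$. The polynomial $VW$ from Lemma 10 is monic of degree $m+1$. It is positive inside $E_\theta$ and negative on the rest of $[-1,1]$, apart from its roots. Suppose $0\le f\le1$ has the same moments up to degree $m$ as $\mathbf 1_{E_\theta}$ but differs from it on a set of positive measure. Then
$$\int(\mathbf 1_{E_\theta}-f)\,p^{m+1}=\int(\mathbf 1_{E_\theta}-f)\,VW>0.$$
Apply this with $\theta=i/J$, first to $f\equiv\theta$ and then to the limit of $\bar f_i$. The claim follows.

So for a small constant $\eta>0$ and large $n$, some convex combination $f_i'$ of $f_i$ and $\bar f_i$ has $\Delta[f_i']=(1-\eta)\Delta[f_i]$. Set $f_0'=0$ and $f_J'=1$. Nesting gives $f_{i-1}'\le f_i'$.

Let $K'$ output $v_i$ with probability $f_i'(U)-f_{i-1}'(U)$. It is $\alpha$-accurate by (9). By Lemma 12, it is $m$-flat and has the same output distribution as $K$. Finally $\Delta_{K'}=(1-\eta)\Delta_K$, so Lemma 14 applies. □

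## References

[BS98] D. Boneh and J. Shaw. Collusion-secure fingerprinting for digital data. *IEEE Trans. Information Theory*, 1998.

[BUV14] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

[CL11] T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

[Dia77] P. Diaconis. Finite forms of de Finetti's theorem on exchangeability. *Synthese*, 1977.

[DSSUV15] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015. Numbering follows the version of January 2018.

[ES99] Á. Elbert and P. Siafarikas. On the square of the first zero of the Bessel function $J_\nu(z)$. *Canadian Mathematical Bulletin*, 1999.

[GRS09] A. Ghosh, T. Roughgarden, and M. Sundararajan. Universally utility-maximizing privacy mechanisms. *STOC*, 2009.

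[HM12] Y.-W. Huang and P. Moulin. On the saddle-point solution and the large-coalition asymptotics of fingerprinting games. *IEEE Trans. Information Forensics and Security*, 2012.

[HSR+08] N. Homer *et al.* Resolving individuals contributing trace amounts of DNA to highly complex mixtures using high-density SNP genotyping microarrays. *PLoS Genetics*, 2008.

[HSU25] M. Haghifam, A. Smith, and J. Ullman. The sample complexity of membership inference and privacy auditing. arXiv:2508.19458, 2025.

[KN77] M. Krein and A. Nudelman. *The Markov Moment Problem and Extremal Problems*. AMS, 1977.

[NHWI07] K. Nuida, M. Hagiwara, H. Watanabe, and H. Imai. Optimization of Tardos's fingerprinting codes in a viewpoint of memory amount. *Information Hiding*, 2007.

[SOJH09] S. Sankararaman, G. Obozinski, M. Jordan, and E. Halperin. Genomic privacy and limits of individual detection in a pool. *Nature Genetics*, 2009.

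[Sze75] G. Szegő. *Orthogonal Polynomials*, 4th edition. AMS, 1975.

[Tar08] G. Tardos. Optimal probabilistic fingerprint codes. *J. ACM*, 2008.

## A Concavity of the Largest Zero

*Proof of Lemma 11.* We show that $w(\theta)=N^2(1-\zeta(\theta))/2$ is convex. By [Sze75, (4.21.2)], $P_N^{(\theta-1,-\theta)}(1-2u)$ is a positive multiple of ${}_2F_1(-N,N;\theta;u)$. So $w(\theta)$ is the smallest positive zero of
$$G(\theta,w)=\theta\,{}_2F_1(-N,N;\theta;w/N^2)=\theta-w+\sum_{j=2}^N(-1)^jA_j,$$
where
$$A_j=\frac{w^j}{j!}\prod_{i=1}^{j-1}\frac{1-i^2/N^2}{\theta+i}.$$
The zero is simple and $G(\theta,0)>0$. Hence $G_w<0$ there, and $w(\theta)$ is smooth on $(0,1)$.

*Step 1: $w(\theta)<2\theta$.* For $0<w\le2\theta$ and $\theta<1$,
$$\frac{A_{j+1}}{A_j}\le\frac{2\theta}{(j+1)(\theta+j)}\le\frac2{(j+1)^2}.\tag{10}$$
The alternating sum is thus at most $A_2$, and $G(\theta,2\theta)\le-\theta+2\theta^2/(\theta+1)<0$. This proves the bound, and with it the continuity of $\zeta$ at $0$.

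*Step 2: derivatives along lines.* For $\theta_0\in[0,\theta)$, consider the line through $(\theta_0,0)$ and $(\theta,w(\theta))$, parametrized by the horizontal distance $x$ from $\theta_0$. Along it, $A_j$ is a constant times $x\prod_{i<j}x/(x+\theta_0+i)$. Put
$$\sigma_i=\frac{\theta_0+i}{x+\theta_0+i},\qquad S_j=\sum_{i=1}^{j-1}\sigma_i,\qquad Q_j=S_j^2+\sum_{i=1}^{j-1}\sigma_i^2.$$
Since $x\sigma_i'=-\sigma_i(1-\sigma_i)$, differentiation gives
$$xA_j'=A_j(1+S_j),\qquad x^2A_j''=A_jQ_j.$$
At the point $(\theta,w(\theta))$, every $\sigma_i$ lies in $[1/2,1]$.

*Step 3: locating the tangent.* Take $\theta_0=0$. Using $G=0$,
$$\theta G_\theta+wG_w=\sum_{j=2}^N(-1)^jA_jS_j.$$
As $S_{j+1}/S_j\le3$, the terms decrease strictly by (10), so the sum is positive. Therefore $w'=-G_\theta/G_w>w/\theta$. So the tangent to the graph of $w$ meets the horizontal axis at some $\theta_0\in(0,\theta)$.

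*Step 4: curvature.* Along this tangent, $x^2G''=\sum_{j=2}^N(-1)^jA_jQ_j$. We check that these terms also decrease. First,
$$\frac{\sigma_2}{\sigma_1}=\frac{\theta_0+2}{\theta_0+1}\cdot\frac{\theta+1}{\theta+2}\le\frac43,\qquad\text{so}\qquad\frac{Q_3}{Q_2}=1+\frac{\sigma_2}{\sigma_1}+\frac{\sigma_2^2}{\sigma_1^2}\le\frac{37}9.$$
With (10), this gives $A_3Q_3\le\frac{74}{81}A_2Q_2$. For $j\ge3$ we have $Q_{j+1}\le j(j+1)$ and $Q_j\ge j(j-1)/4$, so
$$\frac{A_{j+1}Q_{j+1}}{A_jQ_j}\le\frac8{j^2-1}\le1.$$
Hence $G''\ge0$ along the tangent at $(\theta,w(\theta))$. Differentiating $G(\theta,w(\theta))=0$ twice gives $G''+G_w\,w''=0$. Since $G_w<0$, we conclude that $w''\ge0$. □
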